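# When can the integrated error of a derivative estimator be nonrandom?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bercu, Capderou and Durrieu showed that, for bounded responses, the $L^1$ error of a kernel estimator of a regression derivative concentrates around its mean. We determine how far arbitrary estimators can improve on this, for an equispaced design, i.i.d. noise of known law, and the worst case over functions with two bounded derivatives. If the noise has finite Fisher information, an error of order $n^{-1/5}$ must fluctuate on the scale $n^{-3/10}$ of their inequality. If the noise is centered with finite variance and its score has a moment of order above two, the error can be made exactly nonrandom, with probability tending to one, above a critical level of order $(\log n/n)^{1/5}$, and not below it. We find the exact constant of this level. For uniform noise, and for all symmetric beta noises with parameter less than two, the obstruction disappears: a rate-optimal estimator has a nonrandom error with probability tending to one.

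**KEYWORDS**

Fixed-design regression; derivative estimation; concentration function; minimax lower bound; exact constant; irregular noise

## 1. Introduction

Valvometry monitors water quality through the speed at which bivalves move their shells. Statistically, this speed is the derivative of a regression function observed at equally spaced times. Bercu, Capderou and Durrieu [2] estimate it by differentiating a kernel smoother with bandwidth $h$. Following Devroye [6], they prove in inequality (10) of their Theorem 3.3 that, for bounded responses, its integrated absolute error $J$ satisfies

$$\mathbb P(|J-\mathbb EJ|\ge t)\le 2\exp(-c\,nh^2t^2).\tag{1}$$

For $h=n^{-1/5}$, and after a boundary correction, the error has order $n^{-1/5}$ and its fluctuations have order at most $n^{-3/10}$.

We ask whether another estimator can have a much more predictable error, or even an error that does not fluctuate at all. The answer depends on the noise. For regular noise, the scale in (1) cannot be improved at the rate $n^{-1/5}$, and removing the fluctuations has a logarithmic price, which we compute with its exact constant. For bounded noise with two sharp edges, such as uniform noise, they can be removed at no cost in rate.

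The fluctuations of the $L^1$ error are well understood for particular procedures, as in the limit theory of Giné, Mason and Zaitsev [11] for kernel density estimators. Chatterjee [3] gives a coupling method for bounding fluctuations from below, which requires control of the response of the statistic to a perturbation. Derumigny and Schmidt-Hieber [5] treat arbitrary estimators, but they bound the variance of the estimator under a bias constraint. This does not constrain the distribution of its loss. We know of no published bound on the concentration function of the loss that holds for all estimators.

Our lower bounds use product priors, as in Assouad's lemma [1]. We combine them with Esseen's Fourier method [8] and with a Cauchy–Schwarz decoupling of the kind used in Littlewood–Offord theory [4]. The exact constant comes from an extremal problem solved by Fuller [9] and Gabushin [10]. The use of such problems in statistics, and of their solutions as kernels, goes back to the work of Korostelev [13] and Donoho [7] on uniform loss. That sharp edges allow faster rates of estimation is also known, see Jirak, Meister and Reiß [12].

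Section 2 sets up the problem and the identity behind our constructions. The theorems are in Section 3 and examples are in Section 4. Appendices A, B and C contain the proofs.

## 2. Estimation of the velocity with a nonrandom error

We observe

$$Y_k=f(t_k)+\varepsilon_k,\qquad t_k=k/n,\qquad k=1,\dots,n,$$

where the $\varepsilon_k$ are i.i.d. with known law. Given $L>0$, let $\mathcal F$ be the set of twice differentiable functions on $[0,1]$ with $|f|,|f'|,|f''|\le L$. An estimator is any measurable map $T$ from the data to $L^1[0,1]$. Its error is $J=\int_0^1|T-f'|$. Define

$$Q_n(r,t)=\sup_T\ \inf_{f\in\mathcal F}\ \sup_{m\in\mathbb R}\ \mathbb P_f\big(J\le r,\ |J-m|\le t\big).$$

The center $m$ may depend on $f$ in any way. In particular, $Q_n(r_n,0)\to1$ means that some estimator has, with probability tending to one uniformly on $\mathcal F$, an error equal to a nonrandom number $m_n(f)\le r_n$.

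To see how this can happen, divide $[0,1]$ into cells $I_i$ of equal length. Let $s=1$ on the left half of each cell and $s=-1$ on the right half. Let $U$ and $\rho\ge0$ be data-dependent functions that are constant on each cell, and put $T=U+s\rho$. Since $|T-f'|=|\rho+s(U-f')|$ and $\int sU=0$,

$$J=\int_0^1\rho-\int_0^1sf'+\sum_iZ_i,\qquad Z_i=2\int_{I_i}\big(\rho+s(U-f')\big)_-.\tag{2}$$

Moreover,

$$0\le Z_i\le2\int_{I_i}\big(|U-f'|-\rho\big)_+,\qquad\Big|\int_0^1sf'\Big|\le\frac{L|I_1|}4.\tag{3}$$

Thus the error is nonrandom whenever the band $U\pm\rho$ covers $f'$ and has a prescribed area. These oscillating estimators serve as extremal examples and are not proposed for practical use.

## 3. Theoretical results

Each theorem uses one of the following assumptions.

$(\mathcal A_1)$ The noise has an absolutely continuous density $p$ on $\mathbb R$, with finite Fisher information $\mathcal I=\mathbb E[(p'/p)^2(\varepsilon_1)]$.

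$(\mathcal A_2)$ Assumption $(\mathcal A_1)$ holds, the noise is centered with finite variance, and $\mathbb E|(p'/p)(\varepsilon_1)|^\nu<\infty$ for some $\nu>2$.

$(\mathcal A_3)$ The noise lies in $[-1,1]$, and there are $\alpha,c_0>0$ such that $\mathbb P(\varepsilon_1\ge1-u)$ and $\mathbb P(\varepsilon_1\le u-1)$ are both at least $c_0u^\alpha$ for $0<u\le2$.

We begin with a converse to (1).

**Theorem 3.1.** *Under $(\mathcal A_1)$, for every $R>0$ there is a constant $C$ such that, for all large $n$ and all $t\ge0$,*

$$Q_n(Rn^{-1/5},t)\le C\big(n^{3/10}t+n^{-1/10}\big).$$

*Proof.* See Appendix A. □

**Remark.** Suppose that the noise is also bounded and centered. Take the estimator of [2] with a smooth kernel supported in $[-1,1]$ and $h=n^{-1/5}$, and extend it by constants outside $[h,1-h]$. Its mean error is $O(n^{-1/5})$, and the bounded differences proof of (1) still applies. Theorem 3.1 shows that no estimator with this accuracy improves the scale $n^{-3/10}$, even on an event of small fixed probability. A lower bound on the variance of $J$ would not give this conclusion.

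For the next result, let

$$\kappa=\frac12\min\Big\{\int_{\mathbb R}g^2:\ g'(0)=1,\ g'\text{ is 1-Lipschitz}\Big\},\qquad r_n^*=\Big(\frac{L^3\log n}{5\kappa\,\mathcal I\,n}\Big)^{1/5}.\tag{4}$$

Fuller's explicit solution [9, 15] gives $\kappa\simeq0.2684$.

**Theorem 3.2.** *Under $(\mathcal A_2)$,*

$$\lim_{n\to\infty}Q_n(cr_n^*,0)=\begin{cases}1&\text{if }c>1,\\0&\text{if }0<c<1.\end{cases}$$

*Moreover, for $0<c<1$,*

$$\lim_{n\to\infty}Q_n(cr_n^*,n^{-\gamma})=\begin{cases}1&\text{if }\gamma<(3+c^5)/10,\\0&\text{if }\gamma>(3+c^5)/10.\end{cases}$$

*Proof.* See Appendix B. □

**Remark.** As $c$ increases from $0$ to $1$, the best fluctuation exponent moves from $3/10$ to $2/5$. Beyond $c=1$ the fluctuations vanish. The case $c=1$ is not covered. For Gaussian noise, $r_n^*$ is also the Korostelev–Donoho expression for the minimax *uniform* error of the derivative [7]. Our lower bound does not follow from theirs, since an estimator with a nonrandom $L^1$ error need not be uniformly accurate.

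The last theorem shows that some regularity of the noise is needed for these obstructions. Let $p^{(\alpha)}$ be the symmetric beta density, proportional to $(1-y^2)^{\alpha-1}$ on $(-1,1)$. It satisfies $(\mathcal A_3)$.

**Theorem 3.3.** *Let $v_n=n^{-1/(2\alpha+1)}$. Under $(\mathcal A_3)$, there is a constant $C$ such that, for all large $n$,*

$$Q_n(Cv_n,0)\ge1-\exp\big(-v_n^{-\min(\alpha,1)}\big).\tag{5}$$

*If the noise has density $p^{(\alpha)}$ with $0<\alpha\le2$, then $Q_n(cv_n,0)\to0$ for some $c>0$. If moreover $\alpha<2$, then even $Q_n(cv_n,\infty)\to0$ for some $c>0$, so that $v_n$ is the minimax rate in probability among all estimators.*

*Proof.* See Appendix C. □

## 4. Examples of noise distributions

The standard Gaussian and Laplace noises simulated in [2] satisfy $(\mathcal A_2)$ with $\mathcal I=1$. For both, the critical level is about $0.943\,(L^3\log n/n)^{1/5}$.

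The bounded noises $p^{(\alpha)}$ all fall under (1), and they satisfy $(\mathcal A_2)$ when $\alpha>2$. The theorems therefore cover the whole family.

| Parameter | Smallest level of an asymptotically nonrandom error |
|---|---|
| $0<\alpha<2$ | order $n^{-1/(2\alpha+1)}$, the minimax rate |
| $\alpha=2$ | order $n^{-1/5}$ |
| $\alpha>2$ | $(1+o(1))\,r_n^*$ |

For uniform noise ($\alpha=1$), the error equals a constant of order $n^{-1/3}$ outside an event of probability at most $\exp(-n^{1/3})$. The power of $n$ in this probability is optimal. Indeed, for $r=Cn^{-1/3}$, take a sinusoid $f\in\mathcal F$ with $\|f'\|_1>2r$ and $\|f\|_\infty=O(r^2)$. No estimate is within $r$ of both $0$ and $f'$, while the two laws of the data have common mass $\prod_k(1-|f(t_k)|/2)\ge\exp(-C'n^{1/3})$.

## Appendix A. Proof of the anti-concentration inequality

Constants in the appendices never depend on $n$, $f$ or $T$.

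### A.1. The block experiment

All our lower bounds use the following experiment. Fix $A>0$, a finite set $\Theta\subset C_c^\infty(0,A)$ of functions with $\|a''\|_\infty\le1$, and a probability $\pi$ on $\Theta$ with full support. Let $h\to0$ and $nh\to\infty$. Changing $h$ by a factor $1+o(1)$, we assume that $nAh$ is an integer. Put $d=\lfloor1/(Ah)\rfloor$, draw $\theta_1,\dots,\theta_d$ independently from $\pi$, and set

$$f_\theta(x)=Lh^2\sum_{i=1}^d\theta_i\big(x/h-(i-1)A\big).$$

This function belongs to $\mathcal F$ for large $n$.

Let $X_i$ be the vector of responses with $t_k\in((i-1)Ah,iAh]$, and let $X=(X_1,\dots,X_d)$. The pairs $(\theta_i,X_i)$ are i.i.d. Given $\theta_i=a$, the vector $X_i$ has law $P_a$ with density

$$p_a(x)=\prod_kp\big(x_k-Lh^2a(k/(nh))\big).$$

Write $\bar p=\sum_a\pi_ap_a$. The remaining responses are independent of $(\theta,X)$. As our bounds are uniform in $T$, we may condition on them and regard $T$ as a function of $X$.

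With $\tau_i(u)=T(hu+(i-1)Ah)/(Lh)$, we have

$$\mathcal J:=\frac J{Lh^2}=\ell_0(X)+\sum_{i=1}^d\ell_i(X,\theta_i),\qquad\ell_i(X,a)=\int_0^A|\tau_i-a'|,$$

where $\ell_0\ge0$. Put $B=\max_{a,b\in\Theta}\|a'-b'\|_1$, so that $|\ell_i(X,a)-\ell_i(X,b)|\le B$. Bounding the infimum over $f$ by an average gives

$$Q_n(Lh^2r,Lh^2t)\le\sup_{T,\,m(\cdot)}\mathbb P\big(\mathcal J\le r,\ |\mathcal J-m(\theta)|\le t\big).\tag{A.1}$$

Each $\ell_i$ depends on all the data, and $m$ is an arbitrary function of $\theta$. The next lemma handles both difficulties by drawing a second sample with the same $\theta$.

**Lemma A.1.** *Let $a\ne b$ belong to $\Theta$ and let $w>0$. Let $q,\tilde q$ be probability densities, vanishing where $\bar p$ does, such that for all $x,x'$,*

$$w\,|\tilde q(x)-q(x)|\,q(x')\le\min\big\{\pi_ap_a(x)p_a(x'),\ \pi_bp_b(x)p_b(x')\big\}.\tag{A.2}$$

*Put*

$$H_i(X)=\ell_i(X,b)-\ell_i(X,a),\qquad D=\frac1d\sum_{i=1}^d\frac{\tilde q-q}{\bar p}(X_i)\,H_i(X).$$

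*Then, for every function $m$, every $t\ge0$ and every $0<\delta\le B$,*

$$\mathbb P\big(|\mathcal J-m(\theta)|\le t,\ |D|\ge\delta\big)\le\frac{80(t+B)}{\delta\sqrt{wd}}.$$

*Proof.* It suffices to prove the bound $80t/(\delta\sqrt{wd})$ for $t\ge B$. Let $\mathcal E=\{|D|\ge\delta\}$ and

$$\varphi(u)=\mathbb E\big[e^{\mathrm iu(\mathcal J-m(\theta))}1_{\mathcal E}\big].$$

Let $X'$ be a conditionally independent copy of $X$ given $\theta$, and define $\mathcal J'$ and $\mathcal E'$ from it. Conditioning on $\theta$ and applying the Cauchy–Schwarz inequality eliminates $m$:

$$|\varphi(u)|^2\le\mathbb E\big[e^{\mathrm iu(\mathcal J-\mathcal J')}1_{\mathcal E}1_{\mathcal E'}\big].$$

Given $(X,X')$, the $\theta_i$ are independent. Hence so are the variables $V_i=\ell_i(X,\theta_i)-\ell_i(X',\theta_i)$, and each ranges over an interval of length at most $2B$. Let $\Sigma$ be the sum of their conditional variances. Since $\cos y\le1-y^2/3$ for $|y|\le2$, symmetrization gives $|\mathbb Ee^{\mathrm iuV}|\le\exp(-u^2\operatorname{Var}(V)/3)$ for any such variable $V$ and $|u|\le1/B$. Therefore

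$$|\varphi(u)|^2\le\mathbb E\big[1_{\mathcal E}\,e^{-u^2\Sigma/3}\big],\qquad|u|\le1/B.\tag{A.3}$$

We now bound $\Sigma$ from below. The pair $(X_i,X_i')$ has density $\mu(x,x')=\sum_{e\in\Theta}\pi_ep_e(x)p_e(x')$. Set

$$\omega_i=\frac{w\,(\tilde q-q)(X_i)\,q(X_i')}{\mu(X_i,X_i')},\qquad\Delta_i=H_i(X)-H_i(X').$$

By (A.2), the events $\theta_i=a$ and $\theta_i=b$ both have conditional probability at least $|\omega_i|$. The corresponding values of $V_i$ differ by $\Delta_i$, so

$$\Sigma\ge\frac12\sum_i|\omega_i|\Delta_i^2.\tag{A.4}$$

The $\omega_i$ are i.i.d., with $\mathbb E\omega_i^2\le\mathbb E|\omega_i|\le2w$. They are also independent given $X$, and independent given $X'$, with

$$\mathbb E[\omega_i\mid X]=w\,\frac{\tilde q-q}{\bar p}(X_i),\qquad\mathbb E[\omega_i\mid X']=0.$$

It follows that $\sum\omega_iH_i(X)-wdD$ and $\sum\omega_iH_i(X')$ each have second moment at most $2B^2wd$. By Chebyshev's inequality, outside an event of probability $33B^2/(wd\delta^2)$,

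$$\Big|\sum_i\omega_i\Delta_i-wdD\Big|\le\frac{wd\delta}2\qquad\text{and}\qquad\sum_i|\omega_i|\le4wd.$$

When these inequalities and $\mathcal E$ hold, (A.4) and the Cauchy–Schwarz inequality give $\Sigma\ge wd\delta^2/32$. So (A.3) yields

$$|\varphi(u)|\le\exp\Big(-\frac{u^2wd\delta^2}{192}\Big)+\frac{6B}{\delta\sqrt{wd}},\qquad|u|\le1/B.$$

Finally, the Fejér kernel satisfies $1_{\{|y|\le t\}}\le2t\int_{-1/t}^{1/t}(1-t|u|)e^{\mathrm iuy}du$. The probability in the lemma is thus at most

$$2t\int_{-1/t}^{1/t}|\varphi(u)|\,du\le\frac{50t+24B}{\delta\sqrt{wd}}.\qquad\square$$

### A.2. Two hypotheses per block

Take $A=1$ and $\Theta=\{a,-a\}$ for a fixed $a\ne0$, with $\pi$ uniform. We index the two hypotheses by $\pm$. Here $B=2\|a'\|_1$, and the triangle inequality gives

$$\ell_i(X,+)+\ell_i(X,-)\ge B.\tag{A.5}$$

**Lemma A.2.** *Suppose that the set $E=\{p_+p_->0,\ |\log(p_+/p_-)|\le K\}$ has probability at least $1/2$ under both $P_+$ and $P_-$. Then, for all $t\ge0$ and with $C$ independent of $K$,*

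$$Q_n(LBh/16,t)\le Ce^K\big(th^{-3/2}+h^{1/2}\big).$$

*Proof.* Let $q_\pm=p_\pm1_E/P_\pm(E)$. Both densities are at most $2e^K\min(p_+,p_-)$. Hence (A.2) holds for the pair $(+,-)$, with $q=q_+$, $\tilde q=q_-$ and $w=e^{-2K}/8$.

Put $\beta_i(\pm)=\frac12\big(B+\ell_i(X,\pm)-\ell_i(X,\mp)\big)\in[0,B]$. By (A.5), $\sum_i\beta_i(\theta_i)\le\mathcal J$. Since $(q_\pm/\bar p)(X_i)\le4\,\mathbb P(\theta_i=\pm\mid X)$,

$$-D=\frac1d\sum_i\sum_\pm\frac{q_\pm}{\bar p}(X_i)\big(B-2\beta_i(\pm)\big)\ge\frac Bd\sum_i\frac{q_++q_-}{\bar p}(X_i)-\frac8d\,\mathbb E\Big[\sum_i\beta_i(\theta_i)\Bigm|X\Big].$$

The first sum on the right has bounded i.i.d. terms of mean $2$. The $\beta_i(\theta_i)$ are bounded and independent given $X$. So, outside an event of probability $C/d$,

$$-D\ge3B/2-8\mathcal J/d.$$

This is at least $B/2$ when $\mathcal J\le Bd/8$. Apply Lemma A.1 with $\delta=B/2$, then use (A.1) and $d\ge1/(2h)$. □

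### A.3. Likelihood ratios

The next lemma is Le Cam's classical expansion [14, Chapter 7], in the range that we need.

**Lemma A.3.** *Let $(z_k)$ be a triangular array of real numbers with $\max|z_k|\to0$. Put $v=\sum z_k^2$ and $\Lambda=\sum\log\big(p(\varepsilon_k)/p(\varepsilon_k+z_k)\big)$.*

*(i) Under $(\mathcal A_1)$, if $v$ is bounded, then $\Lambda=O_P(1)$.*

*(ii) Under $(\mathcal A_2)$, if $v\to\infty$ and $\sum|z_k|^\nu\to0$, then $\Lambda/v\to\mathcal I/2$ in probability.*

*Proof.* Let $j=2$, or $j=\nu$ under $(\mathcal A_2)$. Letting $\eta\downarrow0$ in $(p+\eta)^{1/j}$ shows that $p^{1/j}$ has the weak derivative $j^{-1}(p'/p)p^{1/j}\in L^j$. Its translates are therefore differentiable in $L^j$.

Put $\xi_k=\sqrt{p(\varepsilon_k+z_k)/p(\varepsilon_k)}-1$. The case $j=2$ gives, uniformly in $k$,

$$\mathbb E\xi_k=-\big(\mathcal I/8+o(1)\big)z_k^2,\qquad\xi_k=\tfrac12z_k\,(p'/p)(\varepsilon_k)+o_{L^2}(z_k).$$

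For fixed $\eta>0$, the sum $\sum\mathbb P(|\xi_k|>\eta)$ is $o(v)$ by uniform integrability. Under $(\mathcal A_2)$ it is also $O(\sum|z_k|^\nu)$, by the case $j=\nu$ and Markov's inequality. So in both cases $\max|\xi_k|\to0$ in probability, and

$$\Lambda=-2\sum\xi_k+(1+o_P(1))\sum\xi_k^2.$$

In case (i), both sums are $O_P(1)$. In case (ii), Chebyshev's inequality gives $\sum\xi_k/v\to-\mathcal I/8$, and the weak law for weighted sums gives $\sum\xi_k^2/v\to\mathcal I/4$. □

To prove Theorem 3.1, use the experiment of A.2 with $h\sim32Rn^{-1/5}/(LB)$. The shifts $z_k=\pm2Lh^2a(k/(nh))$ satisfy $v=O(nh^5)=O(1)$. By Lemma A.3(i), Lemma A.2 applies with a fixed $K$, and the theorem follows. □

## Appendix B. Proof of the sharp threshold

### B.1. The extremal kernel

We use the following result of Fuller [9, 15]: among functions on $[0,\infty)$ with $g(0)=0$, $g'(0)=1$ and $g'$ 1-Lipschitz, the integral $\int_0^\infty g^2$ has a minimizer, and this minimizer has compact support.

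Taking odd parts preserves the constraints in (4) and does not increase the norm. So the minimum in (4) is attained by an odd function $G$, supported in some interval $[-S,S]$. By translation and scaling,

$$\|g\|_2^2\ge2\kappa|g'(x)|^5\quad\text{for all }x,\text{ whenever }g'\text{ is 1-Lipschitz}.\tag{B.1}$$

In particular $\|G'\|_\infty\le1$. The kernel $W=G/(5\kappa)$ satisfies

$$\|W\|_2^2=\frac2{25\kappa},\qquad\Big|g'(0)-\int Wg\Big|\le\frac35\quad\text{if }g'\text{ is 1-Lipschitz on }[-S,S].\tag{B.2}$$

For the inequality, extend $g$ to a compactly supported function with 1-Lipschitz derivative. Apply (B.1) at $x=0$ to $G+u(g-G)$ for $0\le u\le1$. Equality holds at $u=0$, and differentiating there gives $\int Gg\ge5\kappa g'(0)-3\kappa$. Then replace $g$ by $-g$.

### B.2. Construction of the estimator

Fix $c>0$ and a small $\eta>0$. Put $r=cr_n^*$ and $h=r/L$, so that

$$\lambda:=n\mathcal IL^2h^5=\frac{c^5\log n}{5\kappa}.$$

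Approximate $-p'/(\mathcal Ip)$ in $L^2(p)$ by a function in $C_c^\infty$, then center and rescale it. Integration by parts shows that this produces a bounded function $\Psi$ with two bounded derivatives and

$$\mathbb E\Psi(\varepsilon_1)=0,\qquad\mathbb E\Psi'(\varepsilon_1)=1,\qquad\mathbb E\Psi^2(\varepsilon_1)\le(1+\eta)/\mathcal I.$$

We use Le Cam's one-step method with a discretized pilot [14, Section 5.7]. For $x\in[Sh,1-Sh]$, fit a line $l(t)=l_0+l_1(t-x)$ by least squares on the window $|t_k-x|\le Sh$. Round $l_0$ to the grid $h^{5/4}\mathbb Z$ and $l_1$ to the grid $h^{1/4}\mathbb Z$. With the rounded line, set

$$\widehat U(x)=l_1+\frac1{nh^2}\sum_kW\Big(\frac{t_k-x}h\Big)\Psi\big(Y_k-l(t_k)\big).\tag{B.3}$$

The two least squares coefficients have biases $O(h^2)$ and $O(h)$, and variances $O(1/(nh))$ and $O(1/(nh^3))$. So, outside an event of probability $O(1/(nh^{7/2}))=O(n^{-3/10})$, the rounded line satisfies $|l_0-f(x)|\le2h^{5/4}$ and $|l_1-f'(x)|\le2h^{1/4}$. At most 25 grid lines do so.

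Evaluate (B.3) at one such deterministic line. On the window, $f-l=O(h^{5/4})$. Also $\mathbb E\Psi(\varepsilon_1+y)=y+O(y^2)$. The mean of (B.3) is therefore

$$l_1+\frac1h\int W(u)\,(f-l)(x+hu)\,du+O\Big(h^{3/2}+\frac1{nh}\Big).$$

By (B.2), this is within $(3/5+o(1))r$ of $f'(x)$, and the variance is at most $(1+\eta+o(1))\,2r^2/(25\kappa\lambda)$. Each summand is $O(1/(nh^2))=o(r/\lambda)$. Bernstein's inequality and a union bound over the lines give, for fixed $z>3/5$ and uniformly in $x$ and $f$,

$$\mathbb P_f\big(|\widehat U(x)-f'(x)|>zr\big)\le n^{-e(z)+o(1)}+Cn^{-3/10},\qquad e(z)=\frac{c^5(5z-3)^2}{20(1+\eta)}.\tag{B.4}$$

Now apply the construction of Section 2 with $\lceil1/(\eta h)\rceil$ cells. Let $x_i$ be the point of $[Sh,1-Sh]$ nearest to the midpoint of $I_i$. With $z=1-2\eta$, define on $I_i$

$$U=\widehat U(x_i),\qquad\rho=zr+L\sup_{x\in I_i}|x-x_i|.$$

We have $\rho\le zr+\eta r/2$, except on a set of length $O(h)$ where $\rho=O(r)$. By (2) and (3), for large $n$,

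$$J=m(f)+\sum_iZ_i,\qquad m(f)\le(1-\eta)r,\qquad0\le Z_i\le2|I_i|\big(|\widehat U(x_i)-f'(x_i)|-zr\big)_+,$$

where $m(f)$ is nonrandom.

If $c>1$, choose $\eta$ so small that $e(z)>1/5$. There are $O(n^{1/5})$ cells, so by (B.4) all the $Z_i$ vanish with probability tending to one. Hence $Q_n(cr_n^*,0)\to1$.

If $c<1$, fix $z'>1$ with $e(z')>1/5$, and let $\tilde Z_i=Z_i1\{|\widehat U(x_i)-f'(x_i)|\le z'r\}$. With probability tending to one, $\tilde Z_i=Z_i$ for all $i$. Each $\tilde Z_i$ is $O(r^2)$, is nonzero with probability at most $n^{-e(z)+o(1)}$, and is independent of all but boundedly many of the others. So $\sum\tilde Z_i$ has mean $o(r)$ and variance at most $n^{-3/5-e(z)+o(1)}$. Since $e(z)\to c^5/5$ as $\eta\to0$, Chebyshev's inequality gives $Q_n(cr_n^*,n^{-\gamma})\to1$ for $\gamma<(3+c^5)/10$.

### B.3. The hypotheses for the lower bound

For the exact constant we use chains of hypotheses along which a bounded functional of the estimator is nearly monotone. Accuracy at many points of a chain will force this functional to increase too much.

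Fix $0<\eta<1/20$ and $N=\lceil5/\eta\rceil$. Mollifying $G$ and multiplying by a constant slightly below one gives $g\in C_c^\infty(\mathbb R)$ and $u_0>0$ with

$$\|g''\|_\infty<1,\qquad\|g'\|_\infty\le1,\qquad\|g\|_2^2<2\kappa,\qquad g'\ge1-\eta\ \text{ on }[-u_0,u_0].$$

Choose $\phi\in C_c^\infty(-u_0,u_0)$ with $0\le\phi\le1$ and $\Phi:=\int\phi\ge2u_0(1-\eta/2)$. Choose $\chi_0\in C_c^\infty(0,1)$ with $\chi_0'\ge1$ on one interval and $\chi_0'\le-1$ on another, their total length exceeding $1-\eta/2$. Put $\chi=A\chi_0(\cdot/A)$.

For $A$ large, there are disjoint intervals $O_k=(u_k-u_0,u_k+u_0)$ and signs $\sigma_k$, for $1\le k\le M$, such that

$$\sigma_k\chi'\ge1\ \text{ on }O_k,\qquad M\Phi\ge(1-\eta)A.$$

Put $g_k=\sigma_kg(\cdot-u_k)$ and $\phi_k=\phi(\cdot-u_k)$. Fix $A$ so large that, in addition, $\chi$ and all the $g_k$ are supported in $(2u_0,A)$, and $2N\|\chi''\|_\infty+\|g''\|_\infty<1$.

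Let $a_j=2j\chi$. The $k$-th *chain* is the polygonal path through

$$a_1-g_k,\quad a_1,\quad a_1+g_k,\quad a_2-g_k,\quad a_2,\quad\dots,\quad a_N+g_k.$$

Add vertices on each segment from $a_j+g_k$ to $a_{j+1}-g_k$, so that consecutive vertices are at $L^2$ distance at most $\|g\|_2$. As $a$ moves along the chain, $\sigma_ka'$ is nondecreasing at each point of $O_k$, while $a'=0$ on $[0,2u_0]$.

For $0<\zeta\le\eta$, define the perturbation

$$\psi_k(u)=\zeta\sigma_k\int_0^u\big(\phi_k(y)-\phi(y-u_0)\big)\,dy,$$

which lies in $C_c^\infty(0,A)$. Let $\Theta$ consist of $a$ and $a+\psi_k$, for every $k$ and every vertex $a$ of the $k$-th chain. Fix $\zeta$ so small that all members of $\Theta$ have second derivative bounded by one and

$$\kappa':=\tfrac12\max_k\big\{(\|g\|_2+\|\psi_k\|_2)^2+\|\psi_k\|_2^2\big\}<\kappa.\tag{B.5}$$

A *link* is a triple $(k,a,\tilde a)$ in which $a$ and $\tilde a$ are consecutive vertices of the $k$-th chain, in either order. For $\tau\in L^1[0,A]$, put

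$$H_{k,a}(\tau)=\|\tau-a'-\psi_k'\|_1-\|\tau-a'\|_1,\qquad F_a(\tau)=\int_0^A\min(|\tau-a'|,1).$$

**Lemma B.1.** *There is $\delta\in(0,B]$ with the following property. Let $(\nu_a)_{a\in\Theta}$ be positive measures on $L^1[0,A]$ with masses in $[1-\eta,2]$. If $|\nu_{\tilde a}(H_{k,a})-\nu_a(H_{k,a})|\le\delta$ for every link, then*

$$\frac1N\sum_{j=1}^N\nu_{a_j}(F_{a_j})\ge(1-5\eta)A.$$

*Proof.* Let $R$ be the largest number of steps in a chain, and take $\delta=2\zeta\Phi/R\le\|\psi_k'\|_1\le B$.

Fix $k$. The integrand defining $H_{k,a}(\tau)$ vanishes outside $O_k\cup[0,2u_0]$. On $[0,2u_0]$ it does not depend on the vertex $a$. On $O_k$ it equals $|y+\zeta\phi_k|-|y|$, where $y=\sigma_k(a'-\tau)$. This expression is nondecreasing in $y$. It equals $-\zeta\phi_k$ for $y\le-\eta$ and $\zeta\phi_k$ for $y\ge0$. Consequently $H_{k,a}(\tau)$ is nondecreasing along the chain, and

$$H_{k,a_j+g_k}-H_{k,a_j-g_k}\ge2\zeta\,\Omega_{jk},\qquad\Omega_{jk}(\tau)=\int\phi_k\,1\{|\tau-a_j'|\le1-2\eta\}.$$

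Let $\Gamma(a)=\nu_a(H_{k,a})$, so that $|\Gamma|\le4\zeta\Phi$. On any forward step from $\tilde a$ to $a$,

$$\Gamma(a)-\Gamma(\tilde a)\ge\nu_{\tilde a}(H_{k,a}-H_{k,\tilde a})-\delta\ge-\delta.$$

On the two steps around $a_j$, the links $(k,a_j\pm g_k,a_j)$ give the stronger bound

$$\Gamma(a_j+g_k)-\Gamma(a_j-g_k)\ge2\zeta\,\nu_{a_j}(\Omega_{jk})-2\delta.$$

Summing along the chain, we get $2\zeta\sum_j\nu_{a_j}(\Omega_{jk})\le8\zeta\Phi+R\delta=10\zeta\Phi$. Hence $N^{-1}\sum_j\nu_{a_j}(\Omega_{jk})\le\eta\Phi$.

Finally, $F_{a_j}\ge(1-2\eta)\sum_k(\Phi-\Omega_{jk})$. The average in the lemma is therefore at least $(1-2\eta)^2M\Phi\ge(1-5\eta)A$. □

### B.4. The lower bound

Let $0<c<1$. Use the block experiment with the above $\Theta$, a fixed prior with $\pi_{a_j}\ge(1-\eta)/N$ for all $j$, and

$$h\sim\frac{cr_n^*}{L(1-9\eta)},\qquad\lambda:=n\mathcal IL^2h^5\sim\frac{c^5\log n}{5\kappa(1-9\eta)^5}.$$

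Put $\eta'=(\kappa-\kappa')/3$ and

$$E_a=\Big\{x:\ p_a(x)\le\exp\big(\lambda(\tfrac12\|a-b\|_2^2+\eta')\big)\,p_b(x)\ \text{ for all }b\in\Theta\Big\}.$$

For $b\ne a$, the shifts $z_k=Lh^2(a-b)(k/(nh))$ satisfy $\mathcal I\sum z_k^2\sim\lambda\|a-b\|_2^2$ and $\sum|z_k|^\nu=O(\lambda h^{2\nu-4})\to0$. Lemma A.3(ii) gives $P_a(E_a)\to1$. Thus, for large $n$,

$$q_a:=p_a1_{E_a}/P_a(E_a)\le(1+\eta)p_a.$$

Consider a link $(k,a,\tilde a)$ and put $b=a+\psi_k$. By (B.5), for $a^*\in\{a,\tilde a\}$ and $b^*\in\{a,b\}$,

$$q_{a^*}(x)\,q_a(x')\le4e^{(\kappa-\eta')\lambda}\,p_{b^*}(x)\,p_{b^*}(x').$$

So for large $n$, condition (A.2) holds with $q=q_a$, $\tilde q=q_{\tilde a}$ and $w=e^{-\kappa\lambda}$.

Let $\nu_a$ be the random measure that puts mass $(q_a/\bar p)(X_i)/d$ at $\tau_i$, for each $i$. The statistic of Lemma A.1 attached to the link is exactly

$$D=\nu_{\tilde a}(H_{k,a})-\nu_a(H_{k,a}).$$

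The mass of $\nu_a$ is an average of i.i.d. variables with mean one, bounded by $2/\pi_a$. So all the masses lie in $[1-\eta,2]$ outside an event of probability $O(1/d)$. If this holds and every link has $|D|\le\delta$, Lemma B.1 gives

$$\mathbb E\Big[\sum_iF_{\theta_i}(\tau_i)\Bigm|X\Big]\ge\frac{1-\eta}{1+\eta}\,\frac dN\sum_j\nu_{a_j}(F_{a_j})\ge(1-7\eta)Ad.$$

The sum $\sum_iF_{\theta_i}(\tau_i)$ is at most $\mathcal J$, and its conditional variance is at most $A^2d$. On the other hand, $J\le cr_n^*$ implies $\mathcal J\le(1-8\eta)Ad$ for large $n$. Hence, outside an event of probability $O(1/d)$, the inequality $J\le cr_n^*$ forces $|D|>\delta$ for some link.

The number of links does not depend on $n$. Lemma A.1 and (A.1) now give

$$Q_n(cr_n^*,t)\le Ce^{\kappa\lambda/2}\big(th^{-3/2}+h^{1/2}\big)\le\big(tn^{3/10}+n^{-1/10}\big)\,n^{\frac{c^5}{10(1-9\eta)^5}+o(1)}.$$

For $\eta$ small enough, this tends to zero when $t=0$, and when $t=n^{-\gamma}$ with $\gamma>(3+c^5)/10$. Together with B.2, this proves Theorem 3.2. □

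## Appendix C. Proof of the results for bounded noise

### C.1. Construction of the estimator

We build a band that covers $f'$ surely but has random width, and then widen it until its area has a prescribed value.

Take $d=\lceil1/v_n\rceil$ disjoint cells of length $h=1/d$, with midpoints $x_i$. Let $\mathcal V_i$ be the set of slopes $l_1\in[-L,L]$ for which some $l_0$ satisfies

$$|Y_k-l_0-l_1(t_k-x_i)|\le1+Lh^2\quad\text{for all }t_k\in I_i.$$

This is a compact interval containing $f'(x_i)$. On $I_i$, let $U$ be its midpoint, and let $\rho_0$ be its half-length plus $Lh$. Then $|U-f'|\le\rho_0$ everywhere.

Let $h^2\xi_i$ be the largest of the four gaps $1-\max\varepsilon_k$ and $1+\min\varepsilon_k$, computed on the first and on the last third of $I_i$. Each third contains at least $nh/4$ design points, and $nh^{2\alpha+1}\to1$. The $\xi_i$ are independent, and $(\mathcal A_3)$ gives, for some $c_1>0$,

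$$\mathbb P(\xi_i>z)\le4\exp(-c_1z^\alpha),\qquad z>0.\tag{C.1}$$

Let $e$ be the difference between an admissible line and the tangent to $f$ at $x_i$. Then $|\varepsilon_k-e(t_k)|\le1+2Lh^2$ on $I_i$. So each outer third contains a point where $e\le(\xi_i+2L)h^2$ and a point where $e\ge-(\xi_i+2L)h^2$. The slope of $e$ is therefore at most $6(\xi_i+2L)h$ in absolute value, and

$$\int_0^1\rho_0\le h\Big(\frac6d\sum_i\xi_i+13L\Big).\tag{C.2}$$

Put $\beta=\min(\alpha,1)$ and $c_2=c_1/2$. By (C.1), $\mathbb E[\xi_i\exp(c_2\xi_i^\beta)]\le C_1$. For $M\ge1$ and $u=c_2(Md)^{\beta-1}$, we have $u\min(\xi_i,Md)\le c_2\xi_i^\beta$. Since $e^y\le1+ye^y$, it follows that $\mathbb E\exp(u\min(\xi_i,Md))\le1+C_1u$. Hence

$$\mathbb P\Big(\sum_i\xi_i>C_2d\Big)\le4d\,e^{-c_1(Md)^\alpha}+e^{-(C_2-C_1)ud}\le e^{-d^\beta},$$

provided that $M$, and then $C_2$, are chosen large enough.

Set $r_0=(6C_2+13L)h$, $\rho=\rho_0+(r_0-\int\rho_0)_+$ and $T=U+s\rho$. By (C.2), $\int\rho=r_0$ with probability at least $1-e^{-d^\beta}$. On this event, (2) and (3) give

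$$J=r_0-\int_0^1sf'\le r_0+Lh/4.$$

This proves (5).

### C.2. The lower bounds

Let $p=p^{(\alpha)}$ with $\alpha\le2$. Use the experiment of A.2 with $h\sim\eta v_n$, where $\eta>0$ is small. The constants denoted by $C$ below do not depend on $\eta$.

The two hypotheses differ by shifts $|z_k|\le\delta:=2L\|a\|_\infty h^2$. Under either hypothesis, the probability that some noise variable of a given block has $|\varepsilon_k|>1-2\delta$ is at most $Cnh\delta^\alpha\le C\eta^{2\alpha+1}$. Otherwise both likelihoods are positive, and $|\log(p_+/p_-)|=|\sum_k\Lambda_k|$, where

$$\Lambda_k=1\{|\varepsilon_k|\le1-2\delta\}\,\log\frac{p(\varepsilon_k)}{p(\varepsilon_k+z_k)}.$$

If $u=1-|y|\ge2\delta$, the first two derivatives of $\log p$ on $[y-\delta,y+\delta]$ are $O(u^{-1})$ and $O(u^{-2})$. The linear term in the Taylor expansion of $\Lambda_k$ has mean zero by symmetry. Therefore

$$\sum_k\big(|\mathbb E\Lambda_k|+\mathbb E\Lambda_k^2\big)\le Cnh\delta^2\int_{2\delta}^1u^{\alpha-3}du\le\begin{cases}C\eta^{2\alpha+1}&\text{if }\alpha<2,\\C\eta^5\log n&\text{if }\alpha=2.\end{cases}$$

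For small $\eta$ and large $n$, Markov's inequality shows that the hypothesis of Lemma A.2 holds with $K=1$ if $\alpha<2$, and with $K=\frac1{20}\log n$ if $\alpha=2$. In both cases,

$$Q_n(LBh/16,0)\le Ce^Kh^{1/2}\to0.$$

Finally, let $\alpha<2$. When $X_i\in E$, each sign has posterior probability at least $1/(1+e)>1/4$. By (A.5), one of the two signs has $\ell_i\ge B/2$. The events $\{X_i\in E\}$ are independent with probability at least $1/2$, and the $\theta_i$ are independent given $X$. Two applications of Chebyshev's inequality give $\mathcal J\ge Bd/20$ with probability $1-O(1/d)$, uniformly in $T$. Hence $Q_n(LBh/50,\infty)\to0$, and Theorem 3.3 is proved. □
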